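# THE PRICE OF DIMENSION IN NONPARAMETRIC ESTIMATION OF DIFFUSION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $d$-dimensional diffusion is sampled $n$ times over a fixed span. Its drift and the trace of its diffusion matrix are bounded, and the matrix has known Hölder smoothness $s\ge1$. We determine the minimax mean squared error for estimating the instantaneous variance, in any fixed direction, at the states that the process visits. Neither recurrence nor local time is required. For each fixed $d\ge3$ the rate is $n^{-s/(s+1)}$, and for uniformly elliptic planar processes it is $(n\log n)^{-s/(s+1)}$. When $s<2$ the first rate holds uniformly over $3\le d\le\infty$. When $s\ge2$ we find the rate jointly in $n$ and $d\ge3$, up to logarithmic factors. To that accuracy it is never worse than $n^{-2/3}$, even in a Hilbert space, and a derivative of order $r+1\ge3$ improves it only if $d$ is below $n^{2/((r+1)(r+2))}$. In fixed dimension, with a nonsingular diffusion matrix, we also obtain a mixed normal limit and a feasible studentization.

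KEYWORDS: Curse of dimensionality, Diffusion matrix, Infill asymptotics, Minimax rate, Nonparametric estimation, Transience.

JEL CLASSIFICATION: C14, C32

## 1. INTRODUCTION

Continuous-time models of asset prices usually have several state variables, and models of an entire yield curve have infinitely many. Hedging and risk measurement depend on how instantaneous variances vary with the state. Theory says little about the form of this dependence, yet nonparametric methods are commonly thought to be usable only when the state has very few components.

For a scalar diffusion, Bandi and Phillips (2001) showed that kernel estimation can dispense with stationarity. Their theory rests on recurrence and on the chronological local time. They close by raising the multivariate problem, in which local time ceases to exist and even Brownian motion may be transient. They anticipate that an extension will have to pay for dimension with slower rates.

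Much of the multivariate theory relies on the process returning to the same region. Bandi and Moloche (2018) assume Harris recurrence, and McErlean and Wu (2026) treat recurrent diffusions on manifolds. For an ergodic model on a bounded domain, Hoffmann and Ray (2022) obtain the minimax rate of $d$-dimensional regression, $n^{-2s/(2s+d)}$ in squared error. On a fixed span, Brugière (1993) gives a central limit theorem for a multivariate version of the estimator of Florens-Zmirou (1993), and Hoffmann (1999) gives the scalar minimax rate. One can also ignore the state and average over time. This works in any dimension but yields a squared error of order $n^{-1/2}$ (Foster and Nelson (1996)). We know of no multivariate minimax theory for a single path on a fixed span.

This paper supplies one. We bound the drift and the trace of the diffusion matrix, assume smoothness $s\ge1$, and measure the error in a fixed direction along the observed path. There are three main findings.

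First, the exponent stops deteriorating at dimension two. The minimax squared error is of order $n^{-s/(s+1)}$ for every fixed $d\ge3$. In the uniformly elliptic planar case it is smaller by only a logarithmic factor.

Second, for $s<2$ the constants do not depend on the dimension either. For $s=2$ the error is at most $Cn^{-2/3}\log n$ in every dimension, including $d=\infty$. By contrast, nonparametric regression on independent infinite-dimensional covariates generally admits no polynomial rate (Mas (2012)).

Third, dimension has a price beyond two derivatives, and we compute it. For integer $s\ge2$ and $d\ge3$, the minimax squared error is, up to logarithmic factors,

$$\min_{r=2,\dots,s}\ n^{-r/(r+1)}\,d^{(r-2)/2}. \tag{1.1}$$

Thus the third, fourth and fifth derivatives become useful when $d$ falls below $n^{1/6}$, $n^{1/10}$ and $n^{1/15}$.

The first finding combines two familiar ideas. Local polynomials adapt to the intrinsic dimension of a design (Bickel and Li (2007)), and a random path fills space like a two-dimensional set, with a logarithmic correction in the plane (Dvoretzky and Erdős (1951)). The other two findings need more, since even a local linear fit has $d+1$ coefficients. Our upper bound fits each Taylor order on its own time scale. Our lower bound rests on a determinant inequality for tensor products of Brownian motions. Combining time and state smoothing goes back at least to Fan, Fan and Jiang (2007). Transitions at powers of the dimension occur, with different thresholds, in kernel regression on independent data (Ghorbani, Mei, Misiakiewicz and Montanari (2021)).

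Section 2 defines the model and the risk. Section 3 collects three facts about paths, Section 4 constructs the estimators, and Section 5 states the theorems. Section 6 concludes. Proofs are in Appendix A and notation is in Appendix B.

## 2. THE MODEL, ASSUMPTIONS AND RISK

Let $1\le d\le\infty$, where $\mathbb R^\infty$ means $\ell^2$. Consider a weak solution on $[0,\infty)$ of

$$dX_t=\mu(X_t)\,dt+a(X_t)^{1/2}\,dB_t,\qquad X_0=0, \tag{2.1}$$

where $B$ is a standard Brownian motion in $\mathbb R^d$, cylindrical if $d=\infty$. We observe $x_i=X_{i\Delta}$ for $0\le i\le n$, with $\Delta=T/n$. **Except in Lemmas 1 and 4 and Theorem 1, $T=1$.**

Fix $s\ge1$ and put $k=\lceil s\rceil-1$. For a real function $f$, let $\|f\|_s$ be the largest of

$$\sup_x\|D^jf(x)\|\quad(0\le j\le k),\qquad \sup_{x\ne y}\frac{\|D^kf(x)-D^kf(y)\|}{|x-y|^{s-k}}.$$

Derivatives are measured by their operator norms as multilinear forms.

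**ASSUMPTION 1:**

(i) *$|\mu(x)|\le1$ and $\operatorname{tr}a(x)\le1$ for all $x$.*

(ii) *For every unit vector $v$, the function $f_v(x)=v'a(x)v$ satisfies $\|f_v\|_s\le1$.*

The next condition is imposed only where stated.

**ASSUMPTION 2:** *$d<\infty$ and $a(x)\ge I/(4d)$ for all $x$.*

For estimates $\hat a_0,\dots,\hat a_{n-1}$, define

$$\mathcal R(\hat a,v)=\mathbf E\,\frac1n\sum_{i=0}^{n-1}\big(v'\hat a_iv-f_v(x_i)\big)^2,\qquad R(n,d,s)=\inf_{\hat a}\,\sup\,\mathcal R(\hat a,v).$$

The supremum is over unit vectors $v$ and solutions satisfying Assumption 1. We write $R^{\rm ell}$ when Assumption 2 is imposed as well.

**REMARK 1:** The quantity $f_v$ is the instantaneous variance of the portfolio $v'X$, and covariances follow by polarization. For fixed $d$ the risk is equivalent to that based on any matrix norm. The loss follows the path because a Hölder function may be changed away from the path without affecting the data.

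**REMARK 2:** Comparing dimensions requires a unit of distance. The trace condition fixes it by letting the whole state accumulate variance at rate at most one. For $d$ series of comparable variance, it amounts to measuring smoothness in root mean square distance. No sparsity, factor structure or decay rate of eigenvalues is assumed.

## 3. PATH PRELIMINARIES

The Burkholder–Davis–Gundy inequality holds in Hilbert spaces with constants depending only on the exponent (Marinelli and Röckner (2016)). Hence, for $\delta\le1$ and $r>0$,

$$\mathbf E\Big[\sup_{u\le\delta}|X_{t+u}-X_t|^r\,\Big|\,\mathcal F_t\Big]\le C_r\,\delta^{r/2} \tag{3.1}$$

in every dimension.

In fixed dimension, covering numbers take over the role of local time. Let $\mathcal N_l$ be the number of dyadic cubes of side $2^{-l}$ met by the path on $[0,T]$.

**LEMMA 1: (COVERING THE PATH)** *Let Assumption 1 hold, with $d<\infty$ and $T\ge1$. Then $\mathbf E\mathcal N_l\le C_dT4^l$. If $T=1$, the bound improves to $C2^l$ for $d=1$, and to $C4^l/(l+1)$ for $d=2$ under Assumption 2.*

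A *window* is a half-open subinterval $I$ of $[0,1)$. We write $X_I$ for the state at its left endpoint. The next lemma shows that regression on all coordinates of the state has a complexity free of $d$.

**LEMMA 2: (LINEAR FUNCTIONS ON A WINDOW)** *Let Assumption 1 hold and let $I$ have length $\delta\ge1/n$. Let $K_I$ be the Gram matrix of the vectors $x_i-X_I$ with $i/n\in I$. For every $w>0$,*

$$\mathbf E\log\det(\mathrm{Id}+w^2K_I)\le Cw\delta\sqrt n,$$

*where $C$ is an absolute constant.*

The last lemma goes in the opposite direction. It shows that multilinear functions of a Brownian path are rich.

**LEMMA 3: (TENSOR PRODUCTS OF BROWNIAN MOTIONS)** *Let $Z=(Z^1,\dots,Z^m)$ consist of independent Brownian motions started at zero, where $Z^j$ has dimension $p_j$ and variance rate $\beta/p_j$ in each coordinate. Put*

$$N=\prod_{j\le m}p_j,\qquad \tau_j=\prod_{i\le j}(2p_i)^{-1},\qquad \varphi(u)=e^{-|Z_u|^2/2}\,Z^1_u\otimes\dots\otimes Z^m_u\in\mathbb R^N.$$

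*Suppose that a finite nonrandom set $\mathcal U\subset[0,1)$ has at least $M\ge1$ points in every window of length $\tau_m$. Then*

$$\mathbf E\log\det\sum_{u\in\mathcal U}\varphi(u)\varphi(u)'\ \ge\ N\{\log(M\tau_1\cdots\tau_m)-C\},$$

*where $C$ depends only on $m$ and $\beta$.*

## 4. ESTIMATION

Put $Y_i=\Delta^{-1}(x_{i+1}-x_i)(x_{i+1}-x_i)'$. Take regressors $\phi_i$ in a Hilbert space, with $\phi_i$ a function of $x_0,\dots,x_i$. Let $K=(\langle\phi_i,\phi_j\rangle)_{0\le i,j<n}$. Our estimators are the ridge regressions

$$\hat a_i=\sum_{j}\big[K(\mathrm{Id}+K)^{-1}\big]_{ij}\,Y_j. \tag{4.1}$$

The regressors depend on past errors. The following bound handles this by the recursion of Lai and Wei (1982).

**LEMMA 4:** *Under Assumption 1, with $\Delta\le1$, there is an absolute constant $C$ such that*

$$n\mathcal R(\hat a,v)\le C\,\mathbf E\inf_\theta\Big\{\sum_i\big(f_v(x_i)-\langle\theta,\phi_i\rangle\big)^2+|\theta|^2\Big\}+C\,\mathbf E\log\det(\mathrm{Id}+K)+Cn\Delta .$$

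The infimum is inside the expectation, so $\theta$ may depend on the whole path. We use two sets of regressors.

**The spatial estimator** is for fixed $d<\infty$. For each $l\ge0$, each dyadic cube $Q$ of side $2^{-l}$ and center $z_Q$, and each multi-index $|\alpha|\le k$, include

$$2^{-ls}\,\mathbf 1_Q(x_i)\,\big(2^l(x_i-z_Q)\big)^\alpha. \tag{4.2}$$

**The temporal estimator** is for $3\le d\le\infty$. Define $J=J(n,d,s)$ by $J=n^{1/(s+1)}$ if $s\le2$. If $s>2$, let $J$ be the unique solution of

$$J^3=n\prod_{m=2}^{k}\min\{1,d^m/J\}^{\min(1,\,s-m)}. \tag{4.3}$$

In that case $n^{1/(s+1)}\le J\le n^{1/3}$. Choose $L$ with $J\le2^L<2J$.

For $\delta=2^{-l}$, $0\le l\le L$, the *windows of scale $\delta$* are the intervals

$$\big[\lfloor nj\delta\rfloor/n,\ \lfloor n(j+1)\delta\rfloor/n\big),\qquad 0\le j<2^l.$$

These partitions are nested, their endpoints are observation times, and for large $n$ their lengths lie in $[\delta/2,2\delta]$. Write $\mathbf 1_I$ for $\mathbf 1\{i/n\in I\}$.

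If $s\le2$, include for every window $I$ of every scale $\delta$

$$\delta^{s/2}\mathbf 1_I\qquad\text{and}\qquad w_\delta\mathbf 1_I\,(x_i-X_I),\quad w_\delta=\delta^{(s-2)/3}n^{-1/6}. \tag{4.4}$$

If $s>2$ and $d^k\le J$, let $\delta_m$ be the power of two in $(d^m/(2J),\,d^m/J]$ for $2\le m\le k$. Include

$$\begin{aligned}
&n^2\,\mathbf 1_I\,(x_i-X_I)^{\otimes j}, &&0\le j\le m,\quad I\text{ of scale }\delta_m,\quad 2\le m\le k,\\
&Jn^{-1/2}\,\mathbf 1_I\,(x_i-X_I), &&I\text{ of any scale below }\delta_2,\\
&n^2\,\mathbf 1_I, &&I\text{ of scale }2^{-L}.
\end{aligned} \tag{4.5}$$

Higher degrees are fitted on longer windows, so that each degree $m\ge2$ uses about $J$ coefficients in all.

If $s>2$ and $d^k>J$, let $r\ge2$ be the smallest integer with $d^r>J$, and use the estimator for smoothness $r$. Since $\|f\|_r\le\|f\|_s$ and $J(n,d,r)=J(n,d,s)$, this reduces to one of the two preceding cases.

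## 5. MAIN RESULTS

### 5.1. *Fixed Dimension*

**THEOREM 1: (RISK OF THE SPATIAL ESTIMATOR)** *Let Assumption 1 hold, with $d<\infty$, $T\ge1$ and $\Delta\le1$. Suppose that $\mathbf E\mathcal N_l\le\nu_l$ and $\nu_{l+1}\ge2\nu_l$ for all $l$. Then the spatial estimator satisfies*

$$\sup_{|v|=1}\mathcal R(\hat a,v)\le C\Big\{\inf_{L\ge0}\Big(4^{-Ls}+\frac{\nu_L}{n}\Big)+\Delta\Big\},$$

*where $C=C(d,s)$. In particular, the risk is at most $C\Delta^{s/(s+1)}$ for every $T\ge1$, whether or not $X$ is recurrent.*

**THEOREM 2: (MINIMAX RATES IN FIXED DIMENSION)** *For fixed $d<\infty$ and $s\ge1$, as $n\to\infty$,*

$$R^{\rm ell}(n,d,s)\asymp\begin{cases}n^{-2s/(2s+1)},&d=1,\\ (n\log n)^{-s/(s+1)},&d=2,\\ n^{-s/(s+1)},&d\ge3.\end{cases}$$

*The spatial estimator attains these rates.*

**REMARK 3:** The scalar rate is known (Hoffmann (1999)) and is included for comparison. The three cases reflect the time a Brownian path spends within distance $h$ of a visited point, which is of order $h$, $h^2\log(1/h)$ and $h^2$ respectively.

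### 5.2. *Arbitrary Dimension*

**THEOREM 3: (MINIMAX RATES JOINTLY IN SAMPLE SIZE AND DIMENSION)** *For each $s\ge1$ there are positive constants $c$, $C$ and $n_0$, depending only on $s$, such that the following hold for all $n\ge n_0$ and $3\le d\le\infty$.*

(i) *If $s<2$, then*

$$c\,n^{-s/(s+1)}\le R(n,d,s)\le C\,n^{-s/(s+1)}.$$

(ii) *If $s\ge2$, then*

$$\frac{c}{(\log n)^2}\,\frac{J(n,d,s)}{n}\le R(n,d,s)\le C\log n\,\frac{J(n,d,s)}n .$$

*The temporal estimator attains the upper bounds.*

**REMARK 4: (THE THRESHOLDS)** Let $s\ge2$ be an integer. The ratios $d^m/J$ increase with $m$, so the product in (4.3) is the smallest of $\prod_{m=2}^{r-1}(d^m/J)$, $2\le r\le s$. Solving for $J$ gives $J/n$ equal to (1.1). The terms for $r$ and $r+1$ agree when $n=d^{(r+1)(r+2)/2}$. For $s\ge4$, the first three regimes are:

| Dimension | Minimax squared error, up to logarithms |
|---|---|
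| $n^{1/6}\le d\le\infty$ | $n^{-2/3}$ |
| $n^{1/10}\le d\le n^{1/6}$ | $n^{-3/4}d^{1/2}$ |
| $n^{1/15}\le d\le n^{1/10}$ | $n^{-4/5}d$ |

**REMARK 5: (NUISANCE COMPONENTS)** The upper bounds in Theorem 3 do not use the Markov property. Their proof applies to any continuous Itô process with $|\mu_t|\le1$, $\operatorname{tr}a_t\le1$ and $v'a_tv=f(X_t)$, $\|f\|_s\le1$, for the one direction $v$ of interest. The drift and the rest of the matrix may be arbitrary adapted processes within these bounds.

### 5.3. *The Limiting Distribution*

Fix $t\in(0,1]$ and a unit vector $v$, and put $j=\lfloor nt\rfloor$. Let $\pi(x)$ be the vector of monomials of degree at most $k$. Regress $v'Y_iv$ on $\pi(x_i)$ by least squares over $j-q\le i<j$. Let $\tilde f$ be the fitted value at $x_j$, and put

$$\ell_n=\pi(x_j)'\Big(\sum_{i=j-q}^{j-1}\pi(x_i)\pi(x_i)'\Big)^{-1}\pi(x_j).$$

**THEOREM 4: (MIXED NORMALITY WITHOUT LOCAL TIME)** *Let Assumption 1 hold, with $d<\infty$ fixed and $a(x)$ nonsingular for all $x$. Let $q\to\infty$. If $q^{s+1}/n^s=O(1)$, then $\tilde f-f_v(X_t)=O_p(q^{-1/2})$. If $q^{s+1}/n^s\to0$, then*

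$$\left(\frac{\tilde f-f_v(X_t)}{\tilde f\sqrt{2\ell_n}},\ q\ell_n\right)\Rightarrow(\mathbf N(0,1),\ \Lambda),\qquad \Lambda=\pi(W_1)'\Big(\int_0^1\pi(W_u)\pi(W_u)'du\Big)^{-1}\pi(W_1).$$

*Here $W$ is a standard Brownian motion in $\mathbb R^d$, independent of the normal variate.*

### 5.4. *Relation to Bandi and Phillips (2001)*

In the scalar theory, precision accumulates over repeated visits to a level, and local time is the mixing variate. For $d\ge3$, Theorems 2 and 4 show that a single passage already delivers the optimal order of precision. The mixing variate $\Lambda$ describes the shape of that passage, and its law depends only on $d$ and $k$.

Repeated visits still help when they occur. If the process stays in a fixed bounded set, one may take $\nu_l=C2^{ld}$ in Theorem 1. The same spatial estimator then also has risk $O(n^{-2s/(2s+d)}+\Delta)$.

## 6. CONCLUSION

Under Assumption 1, transience and the absence of local time do not prevent accurate estimation of instantaneous variances along the path. The cost of dimension is bounded, and Theorem 3 gives its size.

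Four limitations remain. For $s\ge2$ the bounds that are uniform in $d$ differ by a power of $\log n$. The estimators use the value of $s$. In growing dimension the risk concerns each fixed direction, and we make no claim for matrix norms. Finally, the drift, which cannot be recovered on a fixed span, is treated only as a nuisance.

## APPENDIX A: PROOFS

We write $f=f_v$. For positive semidefinite matrices we repeatedly use

$$\log\det\Big(\mathrm{Id}+\sum_lK_l\Big)\le\sum_l\log\det(\mathrm{Id}+K_l),\qquad \log\det(\mathrm{Id}+K)\le r\log\Big(1+\frac{\operatorname{tr}K}r\Big), \tag{A.1}$$

the second whenever $\operatorname{rank}K\le r$.

**PROOF OF LEMMA 1:** Put $h=2^{-l}$. A piece of path of diameter $H$ meets at most $C_d(1+H/h)^d$ cubes. Split $[0,T]$ into $\lceil T/h^2\rceil$ equal intervals and apply (3.1) to get the first bound. For $d=1$, apply the same count to the whole path.

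Now let $d=2$. Let $\tau$ be the hitting time of a closed cube $Q$, put $x_Q=X_\tau$, and work conditionally on $\{\tau\le1\}$. Set

$$y_t=a(x_Q)^{-1/2}(X_{\tau+t}-x_Q),\qquad \varrho(y)=(h^2+|y|^2)^{1/2},\qquad \varrho_t=\varrho(y_t).$$

The process $y$ has bounded drift. Its diffusion matrix is bounded above and below, and differs from the identity by at most $C|y_t|$.

The Hessian of $\varrho$ is positive semidefinite with trace at least $1/\varrho$. Itô's formula and (3.1) therefore give $\mathbf E\int_0^1\varrho_t^{-1}dt\le C$. By Jensen's inequality, $\mathbf E\log\varrho_{t_*}\ge-C$ for some $t_*\le1$.

The function $\log\varrho$ has Laplacian $2h^2\varrho^{-4}$, Hessian $O(\varrho^{-2})$ and gradient $O(\varrho^{-1})$. Itô's formula on $[0,t_*]$ now gives

$$\mathbf E\int_0^1h^2\varrho_t^{-4}dt\ge\log(1/h)-C.$$

For any $x$ and any choice of points $x_Q\in Q$, we have $\sum_Qh^2(h^2+|x-x_Q|^2)^{-2}\le Ch^{-2}$. Multiply the last display by $\mathbf P(\tau\le1)$ and sum over $Q$. All times involved lie in $[0,2]$, so

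$$(\log(1/h)-C)\,\mathbf E\mathcal N_l\le Ch^{-2}.$$

Small values of $l$ are covered by the first bound. ∎

**PROOF OF LEMMA 2:** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_I$. Split $I$ into $r$ equal pieces, and replace each $x_i$ by the state at the left endpoint of its piece. After subtraction of $X_I$, the resulting vectors span at most $r-1$ dimensions. There are at most $2n\delta$ observations in $I$, so (3.1) gives

$$\mathbf E\sum_{j\ge r}\lambda_j\le Cn\delta^2/r.$$

Taking $r=\lceil j/2\rceil$ yields $\mathbf E\lambda_j\le Cn\delta^2/j^2$. By Jensen's inequality, the expected log determinant is at most

$$\sum_{j\ge1}\log(1+Cw^2n\delta^2/j^2)\le\int_0^\infty\log(1+Cw^2n\delta^2/u^2)\,du\le Cw\delta\sqrt n.\qquad∎$$

**PROOF OF LEMMA 3:** *Step 1: nested cells.* Split $[0,1)$ into $2p_1$ equal windows, called alternately gaps and cells of level 1, starting with a gap. Split each cell into $2p_2$ gaps and cells of level 2, and continue to level $m$. Gaps and cells of level $j$ have length $\tau_j$. The $N$ final cells are indexed by $\alpha=(\alpha_1,\dots,\alpha_m)$, with $1\le\alpha_j\le p_j$.

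Pick a point $u_\alpha$ in each final cell. Let $P$ be the determinant of the $N\times N$ matrix with rows $Z^1_{u_\alpha}\otimes\dots\otimes Z^m_{u_\alpha}$. We claim that

$$\mathbf E\log|P|^2\ge N\{\log(\tau_1\cdots\tau_m)-C\}. \tag{A.2}$$

This implies the lemma. The factors $e^{-|Z_u|^2/2}$ reduce the left side by at most $m\beta N$. The set $\mathcal U$ contains $M$ disjoint selections $(u_\alpha)$. If $G_1,\dots,G_M$ are their matrices $\sum_\alpha\varphi(u_\alpha)\varphi(u_\alpha)'$, concavity gives

$$\log\det\sum_rG_r\ge N\log M+M^{-1}\sum_r\log\det G_r.$$

*Step 2: passage to complex variables.* The determinant $P=P(Z)$ is a homogeneous polynomial of degree $mN$. Let $Z^*$ be an independent copy of $Z$ and put $\zeta=Z+iZ^*$. For each $\vartheta$, the process $Z\cos\vartheta+Z^*\sin\vartheta$ has the law of $Z$, and

$$|P(Z\cos\vartheta+Z^*\sin\vartheta)|=2^{-mN}|P(\zeta+e^{2i\vartheta}\bar\zeta)|.$$

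The log modulus of a polynomial in one complex variable is subharmonic. Averaging over $\vartheta$ gives

$$\mathbf E\log|P(Z)|\ge\mathbf E\log|P(\zeta)|-mN\log2.$$

*Step 3: removal of increments.* Write $\zeta=\tilde\zeta+\zeta^\circ$, where $\tilde\zeta^j$ retains only the increments of $\zeta^j$ over the gaps of level $j$. The two summands are independent, and $e^{i\vartheta}\zeta^\circ$ has the law of $\zeta^\circ$. A second use of subharmonicity gives

$$\mathbf E\log|P(\zeta)|\ge\mathbf E\log|P(\tilde\zeta)|.$$

*Step 4: factorization.* The vector $\tilde\zeta^j_{u_\alpha}$ depends only on $\alpha_1,\dots,\alpha_j$. Let $A_j(\alpha_1,\dots,\alpha_{j-1})$ be the $p_j\times p_j$ matrix whose rows are these vectors as $\alpha_j$ varies.

The matrix defining $P(\tilde\zeta)$ is the product of two factors. One is block diagonal with blocks $A_m$. The other is the corresponding matrix for $m-1$ levels, tensored with the identity of size $p_m$. By induction,

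$$|P(\tilde\zeta)|=\prod_{j=1}^m\ \prod_{\alpha_1,\dots,\alpha_{j-1}}|\det A_j(\alpha_1,\dots,\alpha_{j-1})|^{\,p_{j+1}\cdots p_m}.$$

After differencing consecutive rows, $A_j$ has independent isotropic complex Gaussian rows, with variance at least $2\beta\tau_j/p_j$ per entry. By Gram–Schmidt, the squared modulus of a standard complex Gaussian determinant of size $p$ is a product of gamma variables with shapes $1,\dots,p$. Its expected logarithm is at least $p\log p-2p$. Hence $\mathbf E\log|\det A_j|^2\ge p_j(\log\tau_j-C)$, and (A.2) follows. ∎

**PROOF OF LEMMA 4:** The function $f$ is 1-Lipschitz. Itô's formula and (3.1) give

$$v'Y_iv=f(x_i)+b_i+\varepsilon_i,\qquad |b_i|\le C\sqrt\Delta,\quad \mathbf E[\varepsilon_i|\mathcal F_{i\Delta}]=0,\quad \mathbf E[\varepsilon_i^2|\mathcal F_{i\Delta}]\le C. \tag{A.3}$$

Let $H=K(\mathrm{Id}+K)^{-1}$ and $\mathbf f=(f(x_i))$. The error vector is $-(\mathrm{Id}-H)\mathbf f+Hb+H\varepsilon$. The first term has squared norm at most $\mathbf f'(\mathrm{Id}+K)^{-1}\mathbf f$, which equals the infimum in the lemma. The second has squared norm at most $Cn\Delta$.

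For the third, put

$$V_i=\mathrm{Id}+\sum_{j\le i}\phi_j\phi_j',\qquad S_i=\sum_{j\le i}\phi_j\varepsilon_j,\qquad U_i=S_i'V_i^{-1}S_i.$$

Then $|H\varepsilon|^2\le\varepsilon'H\varepsilon=U_{n-1}$, and each $U_i\le|\varepsilon|^2$ is integrable. Since $V_i\ge V_{i-1}$,

$$U_i\le U_{i-1}+2\varepsilon_i\,\phi_i'V_i^{-1}S_{i-1}+\varepsilon_i^2\,\phi_i'V_i^{-1}\phi_i .$$

The middle term has mean zero. Also

$$\phi_i'V_i^{-1}\phi_i=1-\frac{\det V_{i-1}}{\det V_i}\le\log\frac{\det V_i}{\det V_{i-1}}.$$

Summing gives $\mathbf EU_{n-1}\le C\,\mathbf E\log\det(\mathrm{Id}+K)$. ∎

**PROOF OF THEOREM 1:** Let $P_Q$ be the Taylor polynomial of $f$ of degree $k$ at $z_Q$. If $Q$ has level $l$ and parent $Q'$, then $|P_Q-P_{Q'}|\le C2^{-ls}$ on $Q$. At level zero take $P_{Q'}=0$. These differences therefore have bounded coefficients on the regressors (4.2). Summing them over the visited cubes of levels $l\le L$ bounds the expected infimum in Lemma 4 by $C(n4^{-Ls}+\nu_L)$.

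The Gram matrix of level $l$ has rank at most $C\mathcal N_l$ and trace at most $Cn4^{-ls}$. The function $u\mapsto u\log(1+b/u)$ is increasing and concave. So (A.1) gives

$$\mathbf E\log\det(\mathrm{Id}+K)\le C\sum_l\nu_l\log(1+n4^{-ls}/\nu_l).$$

The terms with $l>L$ sum to at most $Cn4^{-Ls}$. For $l\le L$ put $u_l=\nu_l/\nu_L\le2^{l-L}$. The $l$th term is at most

$$u_l\,n4^{-Ls}+\nu_Lu_l\{(L-l)s\log4+\log(1/u_l)\},$$

and these terms sum to at most $C(n4^{-Ls}+\nu_L)$. This proves the first assertion. For the second, take $\nu_l=C_dT4^l$ and $4^L\asymp\Delta^{-1/(s+1)}$. ∎

**PROOF OF THEOREM 2:** The upper bounds follow from Theorem 1 and Lemma 1. For the lower bounds we use Assouad's method, conditionally on the first visit to each cube.

Let $\lambda=1/h$, $\log(1/h)$ or $1$ according as $d=1$, $d=2$ or $d\ge3$. Choose $h\to0$ so that $G:=nh^2\lambda=h^{-2s}$. Then $h^{2s}$ has the order claimed, and $nh^2$ grows at least as a positive power of $n$.

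*Step 1: the alternatives.* For $z\in h\mathbb Z^d$, let $Q_z\supset C_z\supset D_z$ be the cubes centered at $z$ with sides $h$, $h/2$ and $h/5$. Let $b$ be smooth and supported in $(-1/4,1/4)^d$, and let it equal the first coordinate on $[-1/8,1/8]^d$. Put $\epsilon=c_0h^s$. For $\omega_z\in\{0,1\}$, $z\ne0$, define

$$u_z(x)=\epsilon h\,b((x-z)/h)\,e_1,\qquad \Phi_\omega=\mathrm{id}+\sum_z\omega_zu_z.$$

For small $c_0$, the map $\Phi_\omega$ is a diffeomorphism. It preserves each $C_z$ and is the identity elsewhere.

Let $W$ be Brownian motion with covariance $tI/(2d)$ and put $X=\Phi_\omega(W)$. By Itô's formula, $X$ has drift $O(c_0h^{s-1})$ and

$$a=(2d)^{-1}(D\Phi_\omega D\Phi_\omega')\circ\Phi_\omega^{-1}.$$

The derivatives of order $j\le k+1$ of $a-I/(2d)$ are $O(c_0h^{s-j})$. Assumptions 1 and 2 therefore hold for small $c_0$. On $D_z$ we have $a_{11}=(1+\epsilon\omega_z)^2/(2d)$.

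*Step 2: visits.* Write $W_i$ for $W_{i/n}$. Summing Gaussian densities shows that the expected number of $i\le n+2$ with $W_i\in Q_z$ is at most $CG$, from any starting point. It also shows that, from any point of $Q_z$, the number $U$ of $i\le n/4$ with $W_i\in D_z$ has mean at least $cG$. The Markov property gives $\mathbf EU^2\le CG^2$. By the Paley–Zygmund inequality,

$$\mathbf P(U\ge c_1G)\ge c_1, \tag{A.4}$$

with $c_1$ independent of $c_0$.

Let $\tau_z$ be the first index with $W_i\in Q_z$, and put $E_z=\{\tau_z\le n/2,\ W_{\tau_z}\notin C_z\}$. Counting the first $n/2$ observations gives $n/2\le CG\sum_z\mathbf P(\tau_z\le n/2)$. For $z\ne0$, a first visit that lands in $C_z$ requires an increment of size at least $h/4$. The expected number of such increments tends to zero. Since $n/G\to\infty$,

$$\sum_{z\ne0}\mathbf P(E_z)\ge cn/G. \tag{A.5}$$

*Step 3: information.* Take $\omega^0$ and $\omega^1$ differing only at $z$, where they equal 0 and 1. On $E_z$ the observations up to $\tau_z$ have the same law under both. Condition on them and apply $\Phi_{\omega^0}^{-1}$ to the later observations. The result is $(W_i)$ under $\omega^0$ and $(W_i+u_z(W_i))$ under $\omega^1$, from the same starting point.

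Put $\chi_i=u_z(W_{i+1})-u_z(W_i)$. By a change of variables, the Kullback–Leibler divergence of the second law from the first is

$$\mathbf E\sum_i\Big\{nd\big(2(W_{i+1}-W_i)'\chi_i+|\chi_i|^2\big)-\log\det\big(I+Du_z(W_{i+1})\big)\Big\}.$$

Gaussian integration by parts, in all the later observations jointly, turns the sum of the cross terms into $\mathbf E\sum_i\operatorname{tr}Du_z(W_{i+1})$. Next,

$$|\operatorname{tr}Du_z-\log\det(I+Du_z)|\le C\epsilon^2\mathbf 1_{Q_z},\qquad |\chi_i|^2\le C\epsilon^2|W_{i+1}-W_i|^2\{\mathbf 1_{Q_z}(W_i)+\mathbf 1_{Q_z}(W_{i+1})\}.$$

The density of one increment, multiplied by $n|x|^2$, is at most $C$ times the density of the sum of two increments. Step 2 therefore bounds the divergence by $C\epsilon^2G=Cc_0^2$. For small $c_0$, Pinsker's inequality makes the total variation distance at most $c_1/2$.

*Step 4: conclusion.* The two values of $a_{11}$ on $D_z$ differ by at least $\epsilon/d$. Consider the sum of squared errors over the observations in $D_z$. By (A.4) and Step 3, its two conditional expectations add up to at least

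$$\tfrac12(\epsilon/d)^2\cdot c_1G\cdot\tfrac12c_1\ge c.$$

Average over independent uniform $\omega_z$, sum over $z$ and use (A.5). This gives $nR^{\rm ell}\ge cn/G=cnh^{2s}$. ∎

**PROOF OF THEOREM 3, UPPER BOUNDS:** Constants now depend only on $s$. Let $H_I$ be the diameter of the path on a window $I$ of scale $\delta$. By (3.1), every moment of $H_I/\sqrt\delta$ is bounded. We bound the first two terms in Lemma 4. The third is $O(1)$.

*The case $s\le2$.* Let $P_I$ be the Taylor polynomial of $f$ of degree $k\le1$ at $X_I$. For $I$ with parent $I'$, expand $P_I-P_{I'}$ about $X_I$. Its constant term is at most $H_{I'}^s$ in absolute value, and its gradient has norm at most $H_{I'}^{s-1}$. At the root both are at most 1. Use these differences as coefficients.

The differences sum to $P_I$ on the finest windows, so the expected sum of squared approximation errors is at most $CnJ^{-s}=CJ$. The constant regressors contribute at most

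$$C\sum_\delta\delta^{-1}\{1+\log(1+2n\delta^{1+s})\}\le CJ$$

to the expected penalty and log determinant together. By Lemma 2 and (A.1), the linear regressors of scale $\delta$ contribute at most

$$C\big(\delta^{s-2}w_\delta^{-2}+w_\delta\sqrt n\big)=2Cn^{1/3}\delta^{(s-2)/3}.$$

If $s<2$, the sum over scales is at most $Cn^{1/3}J^{(2-s)/3}=CJ$. If $s=2$, it is at most $CJ\log n$.

*The case $s>2$, $d^k\le J$.* Fix nested windows $I_k\supset\dots\supset I_2$ of scales $\delta_k,\dots,\delta_2$. Put $e_{k+1}=f$. For $m=k,\dots,2$, let $e_m$ be $e_{m+1}$ minus its Taylor polynomial of degree $m$ at $X_{I_m}$.

On the convex hull of the path over $I_k$ we have $\|D^ke_k\|\le H_{I_k}^{s-k}$. For $m<k$ we have $D^{m+1}e_m=D^{m+1}e_{m+1}$ and $D^me_m(X_{I_m})=0$. Hence, on the convex hull of the path over $I_2$,

$$\|D^2e_2\|\le A_*:=H_{I_k}^{s-k}\prod_{m=2}^{k-1}H_{I_m}.$$

Put $A^2=\delta_k^{s-k}\prod_{m=2}^{k-1}\delta_m$. By Hölder's inequality, $A_*/A$ has bounded moments. By (4.3), $A^2\asymp J^3/n$.

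The subtracted polynomials are represented by the first line of (4.5). For a window $I\subset I_2$ of scale below $\delta_2$, with parent $I'$, give $\mathbf 1_I(x_i-X_I)$ the coefficient

$$De_2(X_I)-De_2(X_{I'}),$$

whose norm is at most $A_*H_{I'}$. Since $De_2(X_{I_2})=0$, these coefficients sum to $De_2(X_I)$ on each finest window $I$. Choose the constant on that window so that the sum is the first order Taylor polynomial of $e_2$ at $X_I$.

The remaining error is at most $A_*H_I^2$. Its expected sum of squares is at most $CnA^2/J^2\le CJ$. With $w=Jn^{-1/2}$, each scale of linear regressors contributes at most $CA^2/w^2\le CJ$ to the expected penalty. By Lemma 2 it contributes at most $Cw\sqrt n=CJ$ to the expected log determinant. There are at most $C\log n$ scales.

The first and third lines of (4.5) have at most $CJ$ coordinates in all. Before division by $n^2$, each of their coefficients is at most $C(1+H_{[0,1)})^C\log n$ in absolute value. Their expected penalty is therefore $O(1)$. Their Gram matrix has expected trace at most $Cn^5$, so (A.1) and Jensen's inequality bound its expected log determinant by $CJ\log n$. Altogether, $n\mathcal R\le CJ\log n$. ∎

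**PROOF OF THEOREM 3, LOWER BOUNDS:** Adding constant coordinates shows that $R(n,d,s)$ is nondecreasing in $d$. Theorem 2 with $d=3$ then gives (i). It also gives (ii) for $d$ below any fixed $d_0(s)$, since $J\le Cn^{1/(s+1)}$ there.

Let $s\ge2$. If $d>J$, then $J=n^{1/3}$, and replacing $d$ by $\lfloor J\rfloor$ leaves $J$ unchanged. We may therefore assume $d_0\le d\le J$.

*Step 1: parameters.* Put $\kappa=\max(k,2)$. Let $m$ be the smallest integer in $[2,\kappa]$ with $d^m>J$, or $m=\kappa$ if there is none. Then $d^{m-1}\le J$. Define

$$\delta=\min(1,d^m/J),\qquad p_2=\dots=p_m=\lfloor(d-4)/m\rfloor,\qquad p_1=\min\{p_2,\lfloor\delta J/d^{m-1}\rfloor\}.$$

In the notation of Lemma 3, $N\asymp\delta J$ and $\tau_j\asymp d^{m-j}/(\delta J)$. Also $M:=\lfloor n\delta\tau_m\rfloor\asymp n/J$. The definition of $J$ gives

$$\frac{\delta^s}{d}\,M\tau_1\cdots\tau_m\ \asymp\ \frac n{J^3}\,\delta^{s-m}\prod_{i=2}^{m-1}\frac{d^i}J=1. \tag{A.6}$$

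*Step 2: a prior.* Put $\beta=1/(2m+6)$. Take the state to be $(X^0,\eta,\xi)$, with any unused coordinates constant. Here $\eta$ is Brownian motion in $\mathbb R^3$ with variance rate $\beta$ per coordinate, and $\xi$ is an independent copy of the process $Z$ of Lemma 3. With a further independent Brownian motion, let

$$dX^0_t=\{1/4+g(\eta_t,\xi_t)\}^{1/2}dB^0_t.$$

Assumption 1 holds whenever $\|g\|_s\le1/8$.

Put $h=\sqrt\delta$. Let $b$ be a smooth cutoff supported in $(-1/2,1/2)^3$ and equal to 1 on $[-1/4,1/4]^3$. Let $b_0$ be a smooth cutoff equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Let $F_z$ be independent centered Gaussian fields with covariance $\exp(-|\xi-\xi'|^2/2)$. Define

$$g(\eta,\xi)=\rho h^s\,b_0(|\xi|^2/n^2)\sum_{z\in h\mathbb Z^3,\ |z|\le n}b((\eta-z)/h)\,F_z(\xi/h),\qquad \rho=\frac{c_0}{\sqrt{d\log n}}.$$

We use the following consequence of the inequalities of Dudley and Borell (Adler and Taylor (2007)). Suppose that a continuous centered Gaussian process has bounded variance, and that for $0<\epsilon\le1$ its index set is covered by $(S/\epsilon)^D$ balls of $L^2$-radius $\epsilon$, with $S\ge2$. Then its absolute supremum exceeds $C(\sqrt{D\log S}+t)$ with probability at most $2e^{-t^2}$.

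Apply this to $D^jF_z(\xi)[u,\dots,u]$ for $j\le k+1$, indexed by $|u|=1$ and $|\xi|\le2n/h$. The spectral measure of $F_z$ is standard Gaussian. So the variance and the $L^2$ Lipschitz constant of this process are bounded independently of $d$, and we may take $D=2d$ and $S=Cn^2$. Since $h\ge n^{-1/6}$, there are at most $Cn^4$ values of $z$.

It follows that, with probability at least $1-n^{-4}$, all these derivatives are bounded by $C\sqrt{d\log n}$. In that event $\|D^jg\|\le Cc_0h^{s-j}$ for $j\le k+1$. For small $c_0$, the event $\Omega_0=\{\|g\|_s\le1/8\}$ thus has probability at least $1-n^{-4}$.

*Step 3: reduction to an effective dimension.* For a positive semidefinite matrix put $\mathfrak D(K)=\operatorname{tr}K(\mathrm{Id}+K)^{-1}$. Reveal the entire path $(\eta,\xi)$ to the statistician. Given this path, let $K$ and $\bar K$ be the covariance matrices of the Gaussian vectors

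$$\mathbf g_i=g(\eta_{i/n},\xi_{i/n}),\qquad \gamma_i=n\int_{i/n}^{(i+1)/n}g(\eta_t,\xi_t)\,dt.$$

The field $g$ is Lipschitz in $L^2$ with bounded constant, so $\mathbf E|\mathbf g-\gamma|^2\le C$.

Take a smooth 1-Lipschitz function $\psi$ with $|\psi|\le1/5$ and $\psi(u)=u$ on $[-1/8,1/8]$. Consider independent observations with laws $\mathbf N(0,\{1/4+\psi(\gamma_i)\}/n)$. On $\Omega_0$ these have the law of the increments of $X^0$. Their Fisher information for $\gamma$ is at most $C\,\mathrm{Id}$.

The van Trees inequality (Gill and Levit (1995)) states that a parameter with prior $\mathbf N(0,\lambda)$ and Fisher information at most $C$ has Bayes squared error at least $\lambda/(1+C\lambda)$. Apply it to each principal component of $\gamma$, conditionally on the others. Every estimator then satisfies $\mathbf E|\hat\gamma-\gamma|^2\ge c\,\mathbf E\mathfrak D(\bar K)$.

Given an estimator of the variance of $X^0$, subtract $1/4$ and truncate to $[-1,1]$ to obtain $\hat\gamma$. By the Cauchy–Schwarz inequality, $\Omega_0^c$ contributes $O(1)$ to its error. Therefore $nR(n,d,s)\ge c\,\mathbf E\mathfrak D(\bar K)-C$.

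Finally, $K\le2\bar K+2K^\circ$, where $K^\circ$ is the conditional covariance of $\mathbf g-\gamma$. This implies $\mathfrak D(K)\le2\mathfrak D(\bar K)+2\operatorname{tr}K^\circ$, and so

$$nR(n,d,s)\ge c\,\mathbf E\mathfrak D(K)-C. \tag{A.7}$$

Since $\mathfrak D(K)\le n$ and $\mathbf P(\sup_{t\le1}|\xi_t|>n)\le Cn^{-2}$, we may omit $b_0$ when computing $K$, at a cost of $O(1)$.

*Step 4: many independent blocks.* Let $t_z$ be the first time that $\eta$ hits $z+[-h/8,h/8]^3$. Call $z$ *good* if $|z|\le n$, $t_z\le1-\delta$, and $\eta$ stays in $z+[-h/4,h/4]^3$ during $[t_z,t_z+\delta]$. The last requirement has conditional probability at least $c$.

The expected number of good $z$ is at least $c/\delta$. If $\delta>1/2$, use $z=0$. If $\delta\le1/2$, the expected time that $\eta$ spends before $1/2$ in the union of the smaller cubes is at least $c$. Indeed, a centered Gaussian vector reduced modulo $h\mathbb Z^3$ falls in $[-h/8,h/8]^3$ with probability bounded below, and the cubes with $|z|>n$ contribute negligibly. By transience, each cube that is hit accounts for expected time at most $Ch^2=C\delta$. This proves the count.

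The matrix $K$ is block diagonal in $z$, and $\mathfrak D$ does not increase on passing to a principal submatrix. Thus $\mathfrak D(K)\ge\sum_{z\text{ good}}\mathfrak D(K_z)$, where $K_z$ uses the observations in $[t_z,t_z+\delta)$.

*Step 5: one block.* Condition on $\eta$ and fix a good $z$. Then $Z_u=(\xi_{t_z+u\delta}-\xi_{t_z})/h$ has the law in Lemma 3. The rescaled observation times $\mathcal U$ satisfy its hypothesis with the value of $M$ in Step 1. The entries of $K_z$ are

$$\rho^2\delta^s\,e^{-|Z_u|^2/2}e^{-|Z_{u'}|^2/2}\prod_{j=1}^m\exp\langle Z^j_u,Z^j_{u'}\rangle.$$

Expand the last $m$ exponentials. Each resulting term is a positive semidefinite kernel, and the term that is linear in every factor is $\rho^2\delta^s\langle\varphi(u),\varphi(u')\rangle$. Hence

$$\mathfrak D(K_z)\ge\mathfrak D(\rho^2\delta^s\Gamma),\qquad \Gamma=\sum_{u\in\mathcal U}\varphi(u)\varphi(u)'.$$

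By Lemma 3 and (A.6), there is a constant $C_1$ such that $\Gamma_*=C_1\delta^s\Gamma/d$ satisfies $\mathbf E\log\det\Gamma_*\ge N$. Also $\mathbf E\operatorname{tr}\Gamma_*\le Cn$. Sum the elementary inequality

$$\log(1+\lambda)\le2(1+2\log n)\frac{\lambda}{1+\lambda}+\frac{\lambda}{n^2}$$

over the eigenvalues of $\Gamma_*$. This gives $\mathbf E\mathfrak D(\Gamma_*)\ge cN/\log n$.

Now $\rho^2\delta^s\Gamma=t\Gamma_*$ with $t=c_0^2/(C_1\log n)\le1$, and $\mathfrak D(t\Gamma_*)\ge t\,\mathfrak D(\Gamma_*)$. So each good block contributes at least $c\delta J/(\log n)^2$ in conditional expectation. By Step 4,

$$\mathbf E\mathfrak D(K)\ge cJ/(\log n)^2.$$

Since $J\ge n^{1/(s+1)}$, the constant in (A.7) is negligible for $n\ge n_0$. ∎

**PROOF OF THEOREM 4:** Put $\delta=q/n\to0$, $t_0=(j-q)/n$ and $\sigma_0=a(X_{t_0})^{1/2}$. Choose an $\mathcal F_{t_0}$-measurable orthogonal matrix $O$ with $O\sigma_0v=|\sigma_0v|e_1$. For $0\le u\le1$ set

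$$Z^n_u=\delta^{-1/2}O\sigma_0^{-1}(X_{t_0+u\delta}-X_{t_0}),\qquad W^n_u=\delta^{-1/2}O(B_{t_0+u\delta}-B_{t_0}).$$

Then $W^n$ is a standard Brownian motion independent of $\mathcal F_{t_0}$. The matrix $a^{1/2}$ is bounded and uniformly continuous, and $\sigma_0^{-1}=O_p(1)$. Hence $\sup_u|Z^n_u-W^n_u|\to_p0$.

Both $\tilde f$ and $\ell_n$ are invariant under affine changes of the state, so we may use the regressors $\pi(Z^n_{r/q})$, $0\le r<q$. Let $\Gamma_n$ be their average outer product.

Let $\zeta_r$ be the first coordinate of $\sqrt q\,(W^n_{(r+1)/q}-W^n_{r/q})$. With $\varepsilon_i$ as in (A.3), the variables

$$\varepsilon_{j-q+r}-f(X_{t_0})(\zeta_r^2-1)$$

are martingale differences whose second moments tend to zero uniformly. After stopping $Z^n$ at a large level, their sum weighted by $q^{-1/2}\pi(Z^n_{r/q})$ tends to zero in $L^2$. That sum is therefore $o_p(1)$.

The variable $\zeta_r^2-1$ is uncorrelated with the increments of $W^n$. By Donsker's theorem,

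$$\Big(Z^n_u,\ (2q)^{-1/2}\sum_{r<\lfloor qu\rfloor}(\zeta_r^2-1)\Big)\Rightarrow(W_u,W^*_u),$$

with independent standard Brownian limits. When adapted integrands and martingale integrators with bounded second moments converge jointly, so do their stochastic integrals (Kurtz and Protter (1991, Theorem 2.2)). Thus, jointly,

$$\Gamma_n\Rightarrow\Gamma=\int_0^1\pi(W)\pi(W)'du,\qquad (2q)^{-1/2}\sum_r\pi(Z^n_{r/q})(\zeta_r^2-1)\Rightarrow\int_0^1\pi(W)\,dW^*.$$

The matrix $\Gamma$ is almost surely nonsingular. Indeed, the values of $W$ at finitely many distinct positive times have a joint density, so almost surely no nonzero polynomial of degree at most $k$ vanishes on the path.

On the window, the Taylor remainder of $f$ is $O_p(\delta^{s/2})$ uniformly. The terms $b_i$ and $f(x_j)-f(X_t)$ are $O_p(n^{-1/2})$. Together these contribute $O_p(\sqrt{q\delta^s})+o_p(1)$ to $\sqrt q\,(\tilde f-f(X_t))$. Since $q\delta^s=q^{s+1}/n^s$, the first assertion follows. If $q\delta^s\to0$, then

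$$\frac{\sqrt q\,(\tilde f-f(X_t))}{\sqrt2\,f(X_{t_0})}\Rightarrow\pi(W_1)'\Gamma^{-1}\int_0^1\pi(W)\,dW^*,$$

jointly with $q\ell_n\Rightarrow\Lambda$. Given $W$, the limit is $\mathbf N(0,\Lambda)$. Finally, $\tilde f/f(X_{t_0})\to_p1$. ∎

## APPENDIX B: NOTATION

| Symbol | Meaning |
|---|---|
| $c$, $C$ | positive constants that may change from line to line |
| $\asymp$ | equality up to constant factors |
| $\Rightarrow$, $\to_p$ | weak convergence, convergence in probability |
| $k$ | $\lceil s\rceil-1$ |
| $f_v$ | the directional variance $v'av$ |
| $X_I$, $H_I$ | initial state and path diameter on the window $I$ |
| $\mathcal N_l$ | number of visited dyadic cubes of side $2^{-l}$ |
| $J$ | effective number of parameters, defined in Section 4 |
| $\mathfrak D(K)$ | $\operatorname{tr}K(\mathrm{Id}+K)^{-1}$ |
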